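# Conditional Limits on Reducing Small Support to Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Roughgarden and Kearns showed that whenever MAP inference is tractable on a class of graphs, any $m$ consistent marginals on that class can be matched efficiently by a distribution on $m+1$ assignments. We ask how far this can be improved when a much smaller support, of size OPT, exists. In general it can hardly be improved. Unless NP has quasipolynomial-time algorithms, $\mathrm{OPT}\le m^{o(1)}$ cannot be distinguished from $\mathrm{OPT}\ge m^{1-o(1)}$, even for binary variables on graphs of logarithmic treewidth.

The answer changes for binary marginals that contain a fixed fraction of uniform noise. For these we give a reduction to MAP inference that achieves support $\mathrm{OPT}^2$, up to factors polynomial in $\log m$ and in the density of the graph's minors. If random subset sum is hard at all subquadratic exponents of bit length, then the exponent 2 is optimal on every infinite tractable class.

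## 1 Introduction

A population made up of a few types leaves its trace in the pairwise statistics of its features. Given only those statistics, one would like to produce a short list of types, with frequencies, that reproduces them. Roughgarden and Kearns [1] studied this task under the name SMALL SUPPORT. They reduced it to MAP INFERENCE on the same class of graphs, obtaining at most $m+1$ types for $m$ consistent marginals.

For generic marginals, a dimension count shows that $m+1$ types are needed. But the problem is motivated by marginals that are far from generic, whose smallest support OPT is tiny compared with $m$. This raises two questions. Can a reduction to inference come close to OPT? If not, does the answer depend on which tractable class of graphs we use?

We answer both for binary variables with fully specified vertex and edge marginals. Call marginals *smooth* if they arise from a mixture that places a fixed positive weight on the uniform distribution. Informally, our results are the following.

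- **Arbitrary marginals.** There is a tractable class on which OPT cannot be approximated within $m^{1-\epsilon}$ for any $\epsilon>0$, unless NP has quasipolynomial-time algorithms (Theorem 3.1).
- **Smooth marginals, upper bound.** On every class, finding support about $\mathrm{OPT}^2$ reduces to MAP INFERENCE. The bound loses factors polynomial in $\log m$ and in a sparsity parameter $\Delta$, which is at most the treewidth plus one (Theorem 4.1).
- **Smooth marginals, lower bound.** Assume that random subset sum on $r$ numbers of $r^{1+\alpha}$ bits is hard for every $0<\alpha<1$. Then the exponent 2 is optimal on every infinite tractable class. Even when $m^{1/2+\epsilon}$ types suffice, no efficient algorithm always finds fewer than $(1-\epsilon)m$ (Theorem 5.1).
- **A converse.** An average-case subset sum algorithm at a smaller exponent would give correspondingly better estimates of OPT for all smooth marginals (Theorem A.1).

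Under the subset sum assumption, the best approximation ratio for smooth marginals therefore has exponent exactly $1/2$ in $m$, whichever infinite tractable class is chosen.

The first lower bound rests on the fact that a distribution with small support can be hashed almost without loss. We write linear equations describing a hash tree over a truth assignment. If all the local distributions in a solution are sparse, then the root of the tree determines its leaves, and a satisfying assignment can be read off. Secret sharing then converts the equations into pairwise marginals that can be written down without knowing a solution. With smooth marginals, zero probabilities are no longer available to enforce constraints. The remaining difficulty is to find additive relations among the given numbers, and lattice reduction does this at quadratic cost.

**Related Work:** Supports no larger than the number of constraints go back to Carathéodory, and were constructed algorithmically by Koller and Megiddo [2]. Two close relatives of support minimization are known to be NP-hard: generating a set of integers by subset sums [3], and decomposing a flow into few paths. The latter is APX-hard [4] and remains NP-hard at width two [5]. For sparse solutions of linear systems, Amaldi and Kann [6], building on [7], proved hardness within $2^{\log^{1-\epsilon}N}$ under a quasipolynomial-time assumption. We know of no published polynomial-factor lower bound for SMALL SUPPORT on a tractable class.

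Several ingredients come from elsewhere. Checking a witness through a Merkle hash tree is familiar from Kilian [8]. Barto and Kozik [9] obtain hardness from short lists of local assignments without using the PCP theorem. Amplifying a gap by self-composition follows [7]. Our gadgets use the masking of circuits against probes [10], specifically Trichina's masked gate [11].

The smooth problem resembles the hidden subset sum problem, whose random instances were attacked with lattices by Nguyen and Stern [12] and by Coron and Gini [13]. Our algorithm has a worst-case guarantee at every bit length, and does not try to recover the hidden weights. It uses sampling as in [14] and a standard count of dissociated sets (see [15]). Embedding hard inference problems in minors follows [16]. The test in our converse is modeled on those of Goldreich and Goldwasser [17] and Peikert [18].

## 2 Preliminaries

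### 2.1 Problem Definitions

Let $G=(V,E)$ be a data graph with $n$ vertices, and put $m=n+|E|$. Each vertex carries a variable $X_i\in\{\pm1\}$. In Section 3 we rename the two values 0 and 1. Logarithms have base 2.

We record the marginals as the vector $\mu\in\mathbb Q^m$ of *moments* $\mathbb E X_i$ for $i\in V$ and $\mathbb E X_iX_j$ for $ij\in E$. This is equivalent to giving all vertex and edge tables. The vector $\mu$ is *consistent* if some distribution has these moments, and $\mathrm{OPT}(\mu)$ is then the smallest support size of such a distribution. For $0<\eta<1$, we call $\mu$ *$\eta$-smooth* if $\mu/(1-\eta)$ is consistent. This agrees with the description in the introduction, since the uniform distribution has moments 0.

A class $\mathcal G$ is *tractable* if MAP INFERENCE($\mathcal G$) can be solved in polynomial time. This is the problem of maximizing $\sum_i y_iX_i+\sum_{ij\in E}y_{ij}X_iX_j$, given rational $y$ and $G\in\mathcal G$. A class is *infinite* if it contains arbitrarily large graphs.

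**Theorem 2.1 (Roughgarden and Kearns [1, Theorems 3.1 and 3.5])** *On a tractable class, one can in polynomial time decide whether $\mu$ is consistent and, if so, compute a distribution with moments $\mu$ and support at most $m+1$.*

Let $\Delta=\Delta(G)$ be the least integer such that every nonempty minor of $G$ has a vertex of degree less than $\Delta$. Thus $\Delta\le2$ for forests, $\Delta\le 6$ for planar graphs, and $\Delta\le w+1$ for treewidth $w$. Every minor of $G$ can be colored greedily with $\Delta$ colors.

### 2.2 Expanders, Lattices, and Subset Sum

Write $[N]=\{0,\dots,N-1\}$.

**Theorem 2.2 (Guruswami, Umans, and Vadhan [19])** *The following maps exist and are computable in polynomial time.*

1. *For $2\le K\le N$ and $\delta>0$, a map $\Gamma:[N]\times[D]\to[D^2K^2]$ with $D=O((\log N\log K/\delta)^2)$, such that $|\Gamma(S\times[D])|\ge(1-\delta)D|S|$ whenever $|S|\le K$.*
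2. *For $2\le k\le\ell$, a map $\mathrm{Ext}:[2^\ell]\times[D']\to[R]$ with $R=2^{\lfloor k/2\rfloor}$ and $D'=\ell^{O(1)}$, such that $|\mathrm{Ext}(S\times[D'])|\ge R/2$ whenever $|S|\ge 2^k$.*

**Theorem 2.3 (Babai [20])** *Given a rational lattice of rank at most $R$ and a rational target, one can find in polynomial time a lattice point whose Euclidean distance to the target is within a factor $2^{R/2}$ of the minimum.*

**Definition 2.4 (Subset Sum Hypothesis)** *Fix $0<\alpha<1$, and let $Q$ be the least prime above $2^{r^{1+\alpha}}$. Draw $a\in\mathbb Z_Q^r$ and $x\in\{0,1\}^r$ uniformly. The hypothesis $\mathrm{SS}(\alpha)$ states that every polynomial-size circuit family recovers $x$ from $(a,\,a\cdot x \bmod Q)$ with probability $r^{-\omega(1)}$.*

The Lagarias–Odlyzko algorithm [21] solves such instances when the numbers have order $r^2$ bits. The improvement in [22] changes the constant but not the exponent.

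**Theorem 2.5 (Impagliazzo and Naor [23]; see [24] for prime moduli)** *Under $\mathrm{SS}(\alpha)$, every polynomial-size circuit family distinguishes $(a,\,a\cdot x\bmod Q)$ from a uniform element of $\mathbb Z_Q^{r+1}$ with advantage $r^{-\omega(1)}$.*

## 3 SMALL SUPPORT Is Hard to Approximate on a Tractable Class

Let $\mathcal H$ be the class of graphs whose treewidth is at most $2\log n+42$. For these graphs a tree decomposition of width $O(\log n)$ can be found in polynomial time [25]. Dynamic programming then computes both MAP assignments and partition functions. This section shows that Theorem 2.1 is nonetheless close to optimal on $\mathcal H$.

**Theorem 3.1 (Main Result 1)** *There is a constant $C$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^4 n)})$, no polynomial-time algorithm distinguishes between the cases*

$$\mathrm{OPT}(\mu)\le 2^{C\log^{3/4}m}\qquad\text{and}\qquad \mathrm{OPT}(\mu)\ge m\cdot 2^{-C\log^{3/4}m}$$

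*for consistent marginals $\mu$ with data graph in $\mathcal H$.*

The same proof excludes randomized algorithms if DTIME is replaced by BPTIME.

We pass through an intermediate problem. A *balance system* has nonnegative unknowns $x_i$ that sum to 1, and equations $x(I)=x(J)$. Here $I$ and $J$ are disjoint sets of indices, not both empty, and $x(I)=\sum_{i\in I}x_i$. Its *size* is the number of unknowns plus the sum of $|I|+|J|$ over the equations.

**Lemma 3.2 (Equations as Marginals)** *A balance system of size $L\ge2$ can be converted in polynomial time into marginals $\mu$ on a graph in $\mathcal H$, with $L\le m=O(L\log L)$, such that:*

1. *a solution with $s$ nonzero unknowns gives a distribution with moments $\mu$ and support at most $128s$;*
2. *a distribution with moments $\mu$ and support $s$ gives a solution with at most $s$ nonzero unknowns.*

*Proof:* Add unknowns that an equation forces to zero, so that the index set is $\{0,1\}^\ell$ with $\ell\ge1$ and $2^\ell\le2L$.

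*A circuit.* The inputs are an index $i\in\{0,1\}^\ell$ and a bit $c$. The outputs are $c$ itself and, for each equation $(I,J)$ and each $b\in\{0,1\}$, the bit

$$o=c\ \oplus\ \bigoplus_{p\in I}[\,i=p,\ c=b\,]\ \oplus\ \bigoplus_{p\in J}[\,i=p,\ c=1-b\,].$$

Under any distribution of $(i,c)$,

$$\Pr[o=1]-\Pr[c=1]=(-1)^b\big(\Pr[i\in I,\,c=b]-\Pr[i\in J,\,c=1-b]\big).$$

If all outputs are unbiased, the two probabilities on the right agree for each $b$. Summing over $b$ shows that the law of $i$ solves the system. Conversely, if the law of $i$ is a solution and $c$ is an independent fair bit, then all outputs are unbiased.

Compute each occurrence of an indicator by its own chain of two-input gates, starting from $c$ and testing one bit of $i$ at a time. Compute each output by a chain that starts from $c$ and adds one indicator at a time. There are $O(L\log L)$ gates, and each non-input wire feeds at most one gate.

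Give the bits of $i$ type 1, and give $c$ type 2. Alternate types 3 and 4 along indicator chains, and types 5 and 6 along output chains. The three wires of any gate then have distinct types.

*Masking.* Represent each wire $u$ by two variables $u^0,u^1$, called its shares. The value of the wire is $u^0\oplus u^1$. A gate $w=g(u,v)$ is a multilinear polynomial over $\mathbb F_2$, so there are functions $g_k$ with

$$g(u^0\oplus u^1,\,v^0\oplus v^1)=\bigoplus_{k=1}^4 g_k(u^{p_k},v^{q_k}),$$

where $(p_k,q_k)$ runs through $\{0,1\}^2$. For each gate introduce variables $t_1,t_2,t_3$, write $t_0=w^0$ and $t_4=w^1$, and impose

$$t_k=t_{k-1}\oplus g_k(u^{p_k},v^{q_k})\qquad(k=1,\dots,4).\tag{1}$$

These constraints imply that the wire values obey the gate.

The *intended assignment* for an input $(i,c)$ uses six independent fair bits $\lambda_1,\dots,\lambda_6$. A wire $u$ of type $j$ gets $u^0=\lambda_j$, and $u^1$ is set to give the wire its correct value. The variables $t_k$ follow (1). Since the types at a gate are distinct, the triple $(t_{k-1},u^{p_k},v^{q_k})$ is uniform. So the four variables in (1) are uniform over their eight permitted patterns, *whatever the input is*.

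*The marginals.* For each constraint (1), add eight variables that indicate its permitted patterns. Join the twelve variables in a clique, and prescribe the tables they have under a uniform permitted pattern. Overlapping cliques receive matching tables, because all these tables are marginals of the intended assignment for any fixed input. Join the two shares of each output by an edge with the uniform table. This edge lies in none of the cliques. Finally, add $2L$ isolated constant variables.

Given a solution $x$, draw $i$ from $x$, and draw $c$ and the six masks uniformly and independently. The intended assignment has the prescribed marginals. This proves part 1.

For part 2, take any distribution with these marginals. The eight indicators of a clique are pairwise exclusive and each has probability $1/8$, so exactly one of them is on. The zero entries in the tables force the other four variables to follow its pattern. Hence (1) always holds. The output edges make every output unbiased, so the law of $i$ is a solution. Since $i$ is a function of the assignment, this solution has at most $s$ nonzero unknowns.

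It remains to bound the treewidth. Each gate involves 41 variables. After the $2\ell+2$ input shares are deleted, the gates' variable sets form the bags of a forest decomposition. The treewidth is therefore at most $2\ell+42$, and $n\ge2L\ge 2^\ell$. ■

Now let $\varphi$ be a 3-CNF formula with at most $2^d$ variables and at most $2^d$ clauses, where $d$ is large. Set

$$K=2^{d^3},\qquad M=K^3,\qquad \delta=2^{-2d-2}.$$

Theorem 2.2 gives a map $\Gamma:[M]^2\times[D]\to[M]$, with $D=2^{O(d)}$, that expands all sets of size at most $K$ by the factor $(1-\delta)D$.

**Lemma 3.3 (Sparse Distributions Can Be Decoded)** *Let $Y$ be a random element of $[M]^2$ with support at most $K$. There is a map $\mathrm{Dec}:[M]\to[M]^2$ such that $\Pr[\mathrm{Dec}(\Gamma(Y,z))\ne Y]\le\delta$, where $z\in[D]$ is uniform and independent of $Y$.*

*Proof:* List the support in order of nonincreasing probability. Let $\mathrm{Dec}(h)$ be the first element that maps to $h$ under some seed, and define it arbitrarily if there is none. Let $S$ be a prefix of the list. Every $h\in\Gamma(S\times[D])$ is the image of a correctly decoded pair in $S\times[D]$. So at least a $1-\delta$ fraction of these pairs are decoded correctly. The law of $Y$ is a mixture of uniform distributions on prefixes, and the claim follows. ■

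Place the variables of $\varphi$ at the leaves of a complete binary tree of height $d$, adding unused variables as needed. A truth assignment and a seed vector $\sigma\in[D]^d$ give a hash value to each node. A leaf holds its truth value. A node of height $j$ whose children hold $a$ and $b$ holds $\Gamma((a,b),\sigma_j)$.

We describe these values through *views*. Each view has a finite set of labels and has maps to some other views. Below, $\rho\in[M]$ stands for the value at the root.

- For each node $v$ and each $\sigma$, the *node view* $N(v,\sigma)$ has labels $(\rho,h)\in[M]^2$.
- For each internal node $v$ of height $j$ and each $\sigma_{<j}\in[D]^{j-1}$, the *pair view* $P(v,\sigma_{<j})$ has labels $(a,b)\in[M]^2$.
- For each such $v$ and each $\sigma$, the *step view* has labels $(\rho,a,b)\in[M]^3$. It maps to $(a,b)$ in $P(v,\sigma_{<j})$ and to $(\rho,\Gamma((a,b),\sigma_j))$ in $N(v,\sigma)$. It also maps to $(\rho,a)$ in $N(v',\sigma)$ and to $(\rho,b)$ in $N(v'',\sigma)$, where $v'$ and $v''$ are the children of $v$.
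- For each $\sigma$, the *root view* has labels $\rho$. It maps to $(\rho,\rho)$ in $N(\mathrm{root},\sigma)$.
- For each clause and each $\sigma$, the *clause view* has labels $(\rho,h_1,h_2,h_3)$, where the $h_k$ are bits that satisfy the clause. It maps to $(\rho,h_k)$ in $N(v_k,\sigma)$, where $v_k$ is the clause's $k$th variable.

There are $F=2^{O(d^2)}$ views, each with at most $M^3$ labels. A *coherent family* assigns a probability distribution to each view, so that every map carries the distribution of its source to that of its target.

**Lemma 3.4 (A Gap for Coherent Families)** *If $\varphi$ is satisfiable, there is a coherent family of point masses. If $\varphi$ is unsatisfiable, then in every coherent family some pair view has support greater than $K$.*

*Proof:* For the first claim, use the hash values of a satisfying assignment. This is well defined on pair views, because the values at the children of a node of height $j$ depend only on $\sigma_{<j}$.

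For the second claim, suppose all pair views have support at most $K$. Apply Lemma 3.3 to each of them. Let $e(v,\sigma)$ be the error probability of the decoder of $P(v,\sigma_{<j})$ when the seed is $\sigma_j$. The distribution of this view does not depend on $\sigma_j$, so $e(v,\sigma)$ has mean at most $\delta$ over uniform $\sigma$. Fix $\sigma$ with $\sum_v e(v,\sigma)\le2^d\delta$.

Define functions $f_v:[M]\to[M]$ from the root downward. At the root, $f_v(\rho)=\rho$. At the two children of $v$, take the two components of $v$'s decoder applied to $f_v(\rho)$. Let $\mathrm{err}(v)$ be the probability that $h\ne f_v(\rho)$ in $N(v,\sigma)$. The root view gives $\mathrm{err}(\mathrm{root})=0$.

In the step view of $v$, the pair $(a,b)$ equals the decoding of $f_v(\rho)$ unless one of two events occurs: its hash differs from $f_v(\rho)$, or its hash is decoded incorrectly. By coherence, these events have probabilities $\mathrm{err}(v)$ and $e(v,\sigma)$. So each child has error at most $\mathrm{err}(v)+e(v,\sigma)$, and each leaf has error at most $2^d\delta$.

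Coherence also gives $\rho$ the same law in all node and clause views for this $\sigma$. In a clause view, the three values $f_{v_k}(\rho)$ equal the satisfying bits $h_k$, except with probability at most $3\cdot2^d\delta$. The sum of these probabilities over all clauses is at most $3/4$. Hence, for some $\rho$, the leaf values $f_v(\rho)$ satisfy every clause. ■

This gap is already polynomial. To make it nearly linear, we compose the construction with itself. At each stage we keep only an extracted part of a label, so that a large support fills much of the available range.

*Proof of Theorem 3.1:* Take $\mathrm{Ext}:[M]^2\times[D']\to[R]$ from Theorem 2.2, with $R=2^{\lfloor d^3/2\rfloor}$ and $D'=d^{O(1)}$. Build a rooted tree of depth $d$, whose vertices we call *copies*. The children of a non-leaf copy are indexed by triples $(P,z,y)$, where $P$ is a pair view, $z\in[D']$, and $y\in[R]$.

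Each copy has one unknown, called its *mass*, and one further unknown for each label of each view. Besides the normalization, impose the following balance equations in each copy.

1. The unknowns of each view sum to the mass of the copy.
2. For each map between views, each target unknown equals the sum of the unknowns of its preimages.
3. The mass of the child $(P,z,y)$ equals the sum of the unknowns of those labels $Y$ of $P$ with $\mathrm{Ext}(Y,z)=y$.

There are between $R^d$ and $2(FD'R)^d$ copies, and each contributes $2^{O(d^3)}$ to the size. So Lemma 3.2 produces, in time $2^{O(d^4)}$, marginals $\mu$ with

$$R^d\le m\le R^d\,2^{O(d^3)},\qquad\text{and hence}\qquad\log m=\Theta(d^4).$$

Suppose $\varphi$ is satisfiable. Give the root mass 1, and use the point masses of Lemma 3.4 in every copy of mass 1. Such a copy has at most $FD'$ children of mass 1, and its other children have mass 0. After normalization, this is a solution with at most $2(F+1)(FD')^d=2^{O(d^3)}$ nonzero unknowns. Thus $\mu$ is consistent and $\mathrm{OPT}(\mu)\le2^{O(d^3)}$.

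Suppose $\varphi$ is unsatisfiable, and consider any solution. No unknown exceeds the mass of the root, so that mass is positive. In any copy of positive mass, dividing by the mass gives a coherent family. By Lemma 3.4 and the property of Ext, every non-leaf copy of positive mass has at least $R/2$ children of positive mass. So the solution has at least $(R/2)^d$ nonzero unknowns. Thus either $\mu$ is inconsistent or $\mathrm{OPT}(\mu)\ge m\,2^{-O(d^3)}$.

Inconsistency can be detected by Theorem 2.1, and $d^3=\Theta(\log^{3/4}m)$. A polynomial-time distinguisher would therefore decide 3-SAT in time $2^{O(d^4)}$. ■

## 4 Near-Quadratic Support for Smooth Marginals Reduces to MAP INFERENCE

The construction in Section 3 relies on zero probabilities. This section shows that a fixed amount of uniform noise makes a much stronger reduction possible.

**Theorem 4.1 (Main Result 2)** *Let $\mathcal G$ be tractable. Given $\eta$ and $\eta$-smooth marginals $\mu$ on a graph in $\mathcal G$, one can compute a distribution with moments exactly $\mu$ and support*

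$$O\big(\Delta^3s^2\log^2(2s)+\Delta^4\eta^{-2}\log(2m)\big),\qquad\text{where } s=\mathrm{OPT}(\mu).$$

*The algorithm is always correct, and its expected running time is polynomial in the input size and $1/\eta$.*

On $\mathcal H$ we have $\Delta=O(\log 2m)$. So by the randomized form of Theorem 3.1, and under its assumption, smoothness cannot be dropped.

Our constructions use $\Delta$ only as a bound in greedy orderings and colorings. The algorithm can try $\Delta=1,2,\dots$ until these succeed, so we treat $\Delta$ as known.

**Lemma 4.2 (Sign Patterns)** *For every $z\in\{0,\pm1\}^m$, a distribution with moments $z/\Delta^2$ and support at most $2\Delta^3$ can be computed in polynomial time.*

*Proof:* A Hadamard matrix supplies $\Delta$ pairwise independent fair signs, one for each color, on at most $2\Delta$ sample points. Order the vertices so that each has fewer than $\Delta$ earlier neighbors, and color them properly with $\Delta$ colors.

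Split the $m$ coordinates into $\Delta^2$ groups, some possibly empty. For each color $c$, one group consists of the vertices of color $c$. For each $c$ and each $1\le t<\Delta$, one group consists of the edges that join a vertex of color $c$ to its $t$th earlier neighbor. For each group we realize the vector that agrees with $z$ on the group and is zero elsewhere. The uniform mixture over the groups then proves the lemma.

For the vertex group of color $c$, set $X_v=z_v$ if $v$ is in the group and $z_v\ne0$. Give every other vertex the sign of its color. All edge moments vanish, and the vertex moments are as required.

In an edge group, the edges with $z_{uv}\ne0$ form vertex-disjoint stars. These stars are induced, because all their leaves have the same color. Contract them, and color the resulting minor properly with $\Delta$ colors. Give each center, and each vertex outside the stars, the sign of its new color. For a leaf $v$ with center $u$, set $X_v=z_{uv}X_u$. The star edges have the required moments, and every vertex has mean zero. Every other edge joins independent signs, so its moment is zero. ■

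Say that a vector has *$R$ generators of height $K\ge 1$* if it is given in the form $\sum_{j=1}^R g_jZ_j$, with $g_j\in\mathbb Q$, $Z_j\in\mathbb Z^m$, and $\|Z_j\|_\infty\le K$. The $g_j$ may have any number of digits.

**Lemma 4.3 (Realizing Small Moments)** *If $x$ has $R\ge1$ generators of height $K$ and $\|x\|_\infty\le1/(6\Delta^2)$, then a distribution with moments $x$ and support $O(\Delta^3R\log(2RK))$ can be computed in polynomial time.*

*Proof:* Put $u=1/(6\Delta^2RK)$. Write $g_j=un_j+\rho_j$ with $n_j\in\mathbb Z$ and $0\le\rho_j<u$. Then

$$x=uZ_0+\sum_{j=1}^R\rho_jZ_j,\qquad\text{where } Z_0=\sum_{j=1}^R n_jZ_j.$$

Since $\|x\|_\infty\le uRK$, we have $\|Z_0\|_\infty\le2RK$.

Expand the absolute values of the entries of $Z_0,\dots,Z_R$ in binary, keeping their signs. This expresses $x$ as a nonnegative combination of $O(R\log(2RK))$ vectors in $\{0,\pm1\}^m$. The coefficients sum to at most $4uRK+2uRK=1/\Delta^2$. Mix the corresponding distributions from Lemma 4.2, with probabilities $\Delta^2$ times these coefficients. Give the remaining probability to the distribution for $z=0$. ■

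**Lemma 4.4 (Realizing Smooth Moments)** *Let $\mu$ be $\eta$-smooth, with $R\ge 0$ generators of height $K$, and put $T=\lceil72\Delta^4\eta^{-2}\ln(4m)\rceil$. There is a distribution with moments $\mu$ and support*

$$T+O\big(\Delta^3(R+1)\log(2(R+1)KT)\big).$$

*On a tractable class it can be computed in expected time polynomial in the input size and $1/\eta$.*

*Proof:* Take a distribution with moments $y=\mu/(1-\eta)$. On a tractable class, Theorem 2.1 supplies one. Draw $T$ samples, and let $\hat y$ be their empirical moments. By Hoeffding's inequality and a union bound, $\|y-\hat y\|_\infty\le\eta/(6\Delta^2)$ with probability at least $1/2$. Repeat until this holds.

Now $\mu=(1-\eta)\hat y+\eta x$, where $x=(1-\eta)(y-\hat y)/\eta$ satisfies $\|x\|_\infty\le1/(6\Delta^2)$. The vector $x$ is a rational combination of $\mu$ and the integer vector $T\hat y$. It therefore has $R+1$ generators of height $\max(K,T)$. Realize $x$ by Lemma 4.3, and mix the result with the empirical distribution. ■

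An optimal distribution gives $\mu$ a representation with $s$ generators of height 1. We cannot expect to find that representation, but we can find one with nearly as few generators and exponential height. Call a list of numbers *dissociated* if its subset sums are all distinct.

**Lemma 4.5 (Finding Generators)** *If $\mathrm{OPT}(\mu)=s$, then in polynomial time one can write $\mu$ with $R=O(s\log(2s))$ generators of height $2^R$.*

*Proof:* Scan the coordinates of $\mu$, maintaining a list $g_1,\dots,g_R$ that is initially empty. For the current coordinate $\mu_f$, consider the integer solutions $c$ of $\sum_jc_jg_j=\mu_f$. They form either the empty set or a coset of a lattice, and Hermite normal form computes this set in polynomial time. If it is a coset, Theorem 2.3 finds a solution whose Euclidean norm is within a factor $2^{R/2}$ of the smallest. If this solution has $\|c\|_\infty\le2^R$, record it. In every other case, append $\mu_f$ to the list and represent it by itself. The recorded coefficients form the vectors $Z_j$.

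If a solution in $\{0,\pm1\}^R$ exists, then the solution found has norm at most $2^{R/2}\sqrt R\le2^R$. So an appended number is never a $\{0,\pm1\}$-combination of its predecessors, and the list stays dissociated.

Each coordinate of $\mu$ is a $\pm1$-combination of the $s$ optimal probabilities. The $2^R$ distinct subset sums of the list are thus integer combinations of these probabilities, with coefficients in $[-R,R]$. Hence $2^R\le(2R+1)^s$, which gives $R=O(s\log(2s))$. ■

*Proof of Theorem 4.1:* Apply Lemma 4.5 and then Lemma 4.4. The support is $T+O(\Delta^3(R+1)^2+\Delta^3\log^2T)$. Since $T\ge\Delta^4$, the last term is $O(T)$. ■

## 5 Subquadratic Support Is Hard on Every Infinite Tractable Class

We now show that, under the subset sum hypothesis, no choice of graphs improves the exponent in Theorem 4.1.

**Theorem 5.1 (Main Result 3)** *Assume $\mathrm{SS}(\alpha)$, and let $\mathcal G$ be an infinite tractable class. Fix $0<\epsilon<1$ and $0<\beta<\gamma\le1$ with $\gamma<(1+\alpha)\beta$. No randomized polynomial-time algorithm distinguishes $\mathrm{OPT}(\mu)\le m^\beta$ from $\mathrm{OPT}(\mu)\ge(1-\epsilon)m^\gamma$ for $\frac12$-smooth marginals on $\mathcal G$. The same holds for polynomial-size circuits.*

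The proof uses tractability only through the following lemma.

**Lemma 5.2 (Tractable Classes Have Sparse Minors)** *Under $\mathrm{SS}(\alpha)$, the graphs of any tractable class satisfy $\Delta=m^{o(1)}$.*

*Proof:* Suppose that $\Delta\ge m^\theta$ for some $\theta>0$ and arbitrarily large graphs $G$ in the class. Each such $G$ has a minor of minimum degree at least $\Delta-1$. Minimum degree $k$ forces a clique minor of order $\Omega(k/\sqrt{\log k})$ [26]. So, if $G$ is large, it has a $K_h$ minor with $h\ge m^{\theta/2}$.

Hard-wire $G$ and this minor into a circuit. Given a MAX CUT instance on at most $h$ vertices, put weight $h^2$ on the edges of a spanning tree of each branch set. For each edge of the instance, put weight $-1$ on one edge between the corresponding branch sets. Set all other weights to zero. A MAP assignment is constant on branch sets and gives a maximum cut.

Thus MAX CUT on at most $h$ vertices has circuits of size $h^{O(1)}$ for infinitely many $h$. By NP-completeness, polynomial-size circuits find solutions to the instances of Definition 2.4 for infinitely many $r$. The planted solution is unique with probability at least $1-2^r/Q$. This contradicts $\mathrm{SS}(\alpha)$. ■

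*Proof of Theorem 5.1:* Choose $\beta'<\beta$ with $(1+\alpha)\beta'>\gamma$. For a large $G\in\mathcal G$, put $r=\lceil m^{\beta'}\rceil$ and take $Q$ from Definition 2.4. Map each $b\in[Q]^m$ to

$$\mu=\frac{b}{12\Delta^2Q}.$$

By Lemma 4.3 with the single generator $b$, the vector $2\mu$ is consistent. So $\mu$ is always $\frac12$-smooth.

Suppose first that each coordinate of $b$ is a subset sum, modulo $Q$, of one common vector $a\in[Q]^r$. Then $b=\sum_ja_jZ_j-QZ_0$, where $Z_1,\dots,Z_r$ are 0/1 vectors and $Z_0$ has integer entries between 0 and $r$. Lemmas 4.3 and 5.2 give

$$\mathrm{OPT}(\mu)=O(\Delta^3r\log r)\le m^\beta.$$

Suppose instead that $b$ is uniform, and put $S=\lfloor(1-\epsilon)m^\gamma\rfloor$. If $\mathrm{OPT}(\mu)\le S$, then $b$ lies in the linear span of the moment vectors of $S$ assignments. There are at most $2^{nS}$ such spans. Each projects injectively onto some set of at most $S$ coordinates, so it contains at most $Q^S$ points of $[Q]^m$. Therefore

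$$\Pr[\mathrm{OPT}(\mu)\le S]\le2^{nS}Q^{S-m}\le2^{\,m^{1+\gamma}-\epsilon m\log Q}=o(1),$$

because $\log Q\ge m^{(1+\alpha)\beta'}$.

A distinguisher would thus separate, with constant advantage, $m$ independent random subset sums of a uniform $a$ from $m$ uniform residues. Pass between these two distributions one coordinate at a time. Some consecutive pair is separated with advantage $\Omega(1/m)$. Given a challenge $(a,b^*)$, place $b^*$ in the coordinate where this pair differs, and generate the other coordinates using $a$. With $G$, $\Delta$, and $Q$ hard-wired, this gives circuits of size $r^{O(1)}$ and advantage $r^{-O(1)}$ for infinitely many $r$. That contradicts Theorem 2.5. ■

**Corollary 5.3 (The Exponent for Smooth Marginals)** *Assume $\mathrm{SS}(\alpha)$ for every $0<\alpha<1$. Fix an infinite tractable class, a rational $0<\eta\le\frac12$, and $0<\epsilon<\frac12$. For $\eta$-smooth marginals, support $m^{1/2+o(1)}\,\mathrm{OPT}$ can be achieved in expected polynomial time. No randomized polynomial-time algorithm guarantees any of the following:*

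1. *support at most $m^{1/2-\epsilon}\,\mathrm{OPT}$;*
2. *support at most $m^{o(1)}\,\mathrm{OPT}^{2-\epsilon}$;*
3. *support below $(1-\epsilon)m$ whenever $m$ is large and $\mathrm{OPT}\le m^{1/2+\epsilon}$.*

*Proof:* By Lemma 5.2, the better of Theorems 2.1 and 4.1 has support at most $\min(m+1,\,m^{o(1)}\mathrm{OPT}^2)\le m^{1/2+o(1)}\mathrm{OPT}$.

A proposed distribution can be checked in polynomial time, so each listed guarantee would give a distinguisher. Apply Theorem 5.1 with $\gamma=1$ and $\alpha$ close to 1. For the three items, take $\beta$ equal to $\frac12+\frac\epsilon2$, $\frac12+\frac\epsilon8$, and $\frac12+\epsilon$, respectively. ■

## References

[1] T. Roughgarden and M. Kearns. Marginals-to-models reducibility. In *NIPS*, 2013.

[2] D. Koller and N. Megiddo. Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.*, 1994.

[3] M. J. Collins, D. Kempe, J. Saia, and M. Young. Nonnegative integral subset representations of integer sets. *Inform. Process. Lett.*, 2007.

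[4] T. Hartman, A. Hassidim, H. Kaplan, D. Raz, and M. Segalov. How to split a flow? In *INFOCOM*, 2012.

[5] A. Grigorjew, W. Jiamjitrak, B. Mumey, and A. I. Tomescu. Width parameters for minimum flow decomposition. arXiv:2409.20278.

[6] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.*, 1998.

[7] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.*, 1997.

[8] J. Kilian. A note on efficient zero-knowledge proofs and arguments. In *STOC*, 1992.

[9] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. In *SODA*, 2022.

[10] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

[11] E. Trichina. Combinational logic design for AES SubByte transformation on masked data. IACR ePrint 2003/236.

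[12] P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. In *CRYPTO*, 1999.

[13] J.-S. Coron and A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. In *CRYPTO*, 2020.

[14] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

[15] V. F. Lev and R. Yuster. On the size of dissociated bases. *Electron. J. Combin.*, 2011.

[16] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *UAI*, 2008.

[17] O. Goldreich and S. Goldwasser. On the limits of nonapproximability of lattice problems. *J. Comput. System Sci.*, 2000.

[18] C. Peikert. Public-key cryptosystems from the worst-case shortest vector problem. In *STOC*, 2009.

[19] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.

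[20] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

[21] J. C. Lagarias and A. M. Odlyzko. Solving low-density subset sum problems. *J. ACM*, 1985.

[22] A. Joux and K. Węgrzycki. Improving Lagarias-Odlyzko algorithm for average-case subset sum: Modular arithmetic approach. arXiv:2408.16108.

[23] R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 1996.

[24] D. Micciancio and P. Mol. Pseudorandom knapsacks and the sample complexity of LWE search-to-decision reductions. In *CRYPTO*, 2011.

[25] N. Robertson and P. D. Seymour. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory Ser. B*, 1995.

[26] A. V. Kostochka. Lower bound of the Hadwiger number of graphs by their average degree. *Combinatorica*, 1984. Independently, A. Thomason. An extremal function for contractions of graphs. *Math. Proc. Cambridge Philos. Soc.*, 1984.

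## A Supplementary Material

### A.1 Estimating Support for Smooth Marginals Reduces to Random SUBSET SUM

Theorem 5.1 derives a worst-case lower bound from an average-case assumption. This section proves a converse with the same exponent $1+\alpha$. It has two limitations. It concerns estimating OPT, as Theorem 5.1 does, and does not construct a distribution. It also needs a subset sum solver for all large $r$, whereas the failure of $\mathrm{SS}(\alpha)$ gives one only for infinitely many $r$.

**Theorem A.1 (Main Result 4)** *Suppose that polynomial-size circuits recover $x$ in Definition 2.4 with probability at least $\epsilon(r)=r^{-O(1)}$ for all large $r$. Then there is a constant $C$ such that, given $s\le m$ and $\eta$-smooth marginals on any graph, polynomial-size circuits distinguish $\mathrm{OPT}(\mu)\le s$ from*

$$\mathrm{OPT}(\mu)\ge C\big(\Delta^3(s\log 2m)^{1+\alpha}\log(2m/\eta)+\Delta^4\eta^{-2}\log 2m\big).\tag{2}$$

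*Proof:* Put $r=\lceil c\,s\log2m\rceil$ for a large constant $c$. Let $\epsilon=\epsilon(r)$ and

$$D=\lceil\log Q+2\log(2r/\epsilon)\rceil=O(r^{1+\alpha}).$$

Clear denominators in $\mu$ to obtain an integer vector $w$. Let $P$ be a prime of polynomial bit length that exceeds both $\|w\|_1$ and $4rQ/\epsilon$. Consider the following test.

1. Draw independent uniformly random subset sums $y_1,\dots,y_r$ of the coordinates of $w$.
2. Draw $\theta,\phi\in\mathbb Z_P$ uniformly. Put $h_j=(\theta y_j+\phi)\bmod P$ and $a_j=\lfloor Qh_j/P\rfloor$.
3. Draw $x\in\{0,1\}^r$ uniformly. Put $Y=\sum_jx_jy_j$, $k=\sum_jx_j$, and $t=\lfloor Q\,((\theta Y+k\phi)\bmod P)/P\rfloor$.
4. Run the solver on $(a,\,(t-e)\bmod Q)$ for each $e=0,\dots,r$. Accept if some run returns $x$.

Suppose $\mathrm{OPT}(\mu)\le s$. Up to the common denominator, $Y$ is an integer combination of the optimal probabilities with coefficients in $[-rm,rm]$. Fix the choices in steps 1 and 2. The solver's inputs then depend only on $(Y,k,e)$, which takes at most $(2rm+1)^s(r+1)^2$ values. For large $c$, the test accepts with probability at most

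$$(2rm+1)^s(r+1)^2\,2^{-r}\le2^{-r/2}\le\epsilon/4.$$

Now suppose (2) holds. Take a maximal dissociated list of coordinates of $\mu$. Every coordinate is a $\{0,\pm1\}$-combination of its members. If the list had fewer than $D$ members, Lemma 4.4 with $K=1$ would contradict (2) for large $C$. So it has at least $D$ members, and each $y_j$ takes any given value with probability at most $2^{-D}$.

We next apply the usual leftover hashing argument. The map $y\mapsto\theta y+\phi \bmod P$ is pairwise independent on the possible subset sums. Let $\nu$ be the law of $\lfloor Qh/P\rfloor$ for uniform $h\in[P]$. It is within total variation distance $Q/P$ of uniform.

For each residue $q$, the random variable $\Pr[a_j=q\mid\theta,\phi]$ has mean $\nu(q)$ and variance at most $2^{-D}\nu(q)$. By Cauchy–Schwarz, the conditional law of $a_j$ is at expected distance at most $\frac12\sqrt{Q2^{-D}}$ from $\nu$. The $a_j$ are independent given $(\theta,\phi)$. Hence the distance of $a$ from uniform is at most

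$$r\Big(\tfrac12\sqrt{Q2^{-D}}+Q/P\Big)\le\epsilon/2.$$

Moreover, $x$ is independent of $a$. Finally,

$$t\equiv\Big\lfloor\sum_jx_jQh_j/P\Big\rfloor=a\cdot x+e\pmod Q$$

for some $0\le e\le r$. So one of the runs receives the correct target, and the test accepts with probability at least $\epsilon/2$.

Polynomially many repetitions separate acceptance probabilities $\epsilon/4$ and $\epsilon/2$ with exponentially small error. For each input length, the primes and a good choice of random bits can be hard-wired. ■
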